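\documentclass{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{A Short Proof of the Tracking Bound\\
for Optimal Power Flow Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-varying optimal power flows can be pursued by updating one random
coordinate per time step. Liu, Bellon, Simonetto, Tak\'a\v{c}, and
Mare\v{c}ek bound the expected error of this method under a local
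proximal Polyak\,--\,{\L}ojasiewicz inequality. We derive their bound,
with the same rate and constant, by averaging a single inequality over
the coordinates. The argument applies to general objectives on a box
and quotes no convergence theorem. We also show that their particular
Lagrangian has no local minimizer when the multipliers are variables.
The statement as printed therefore holds vacuously, by a $2\times2$
determinant. Treating the multipliers as data removes this obstruction,
and the first proof covers that setting.
\end{abstract}

\begin{IEEEkeywords}
Coordinate descent, time-varying optimization, optimal power flow
\end{IEEEkeywords}

\section{Introduction}

Wind and solar generation can change the data of an alternating-current
optimal power flow (ACOPF) problem before a solver has finished with
it. One response is to follow the optimum with one cheap step per
update of the data \cite{DS}. Liu et al.\ \cite{LBSTM} do so by
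randomized coordinate descent on an augmented Lagrangian in $d$
variables. Their main result, \cite[Theorem V.5]{LBSTM}, says that the
expected optimality gap falls at a linear rate to the level
$2e\,dL/\sigma$. Here $L$ is a coordinate-wise Lipschitz constant,
$\sigma$ is a Polyak\,--\,{\L}ojasiewicz (PL) constant
\cite{Polyak,Loj}, and $e$ bounds the change of the objective per step.

We simplify the proof in two ways. First, for general objectives, we
show directly that the excess of the gap over $2e\,dL/\sigma$ contracts
in expectation (Theorem~\ref{thm:main}). Second, for the Lagrangian
exactly as it is defined in \cite{LBSTM}, we observe that the
hypotheses can never be met (Proposition~\ref{prop:saddle}). The second
argument is the shorter one and settles the printed statement in full.
The first is the one that yields a guarantee.

\begin{remark}
The known proof is not long, and what Theorem~\ref{thm:main} gains is
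economy, not a new mechanism. Averaging a coordinate-wise quadratic
model goes back to Nesterov \cite{Nesterov} and to Richt\'arik and
Tak\'a\v{c} \cite{RT}. Combining it with the proximal PL inequality is
due to Karimi, Nutini, and Schmidt \cite{KNS}. Bounding a minimum by a
trial point and centering a recursion at its fixed point are standard
devices. The saddle structure of Lagrangians is classical too, although
we have not seen its consequence for \cite{LBSTM} recorded.
\end{remark}

\section{The Problem}

Consider a network with nodes $\cN$ and generators $\cG\subseteq\cN$.
The lifted formulation in \cite{LBSTM} has a real voltage vector $x$,
auxiliary vectors $t,g,h,z$, and constraint residuals
\begin{align*}
w_i^t&=\tr(Y_ixx^T)-t_i, && i\in\cN,\\
w_i^g&=\tr(\bar Y_ixx^T)-g_i, && i\in\cN,\\
w_i^h&=\tr(M_ixx^T)-h_i, && i\in\cN,\\
w_i^z&=(t_i+P_{l,i})^2+(g_i+Q_{l,i})^2-z_i, && i\in\cG.
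\end{align*}
The matrices $Y_i,\bar Y_i$ encode the admittances, $P_{l,i},Q_{l,i}$
are the loads, and $\tr(M_ixx^T)=x_i^2+x_{i+|\cN|}^2$. With one
multiplier per residual, a cost $F$, and a fixed $\mu\ge0$, the
augmented Lagrangian is
\begin{equation}\label{eq:AL}
\cL(\xi)=F(x)-\langle\lambda,w\rangle+\frac{\mu}{2}\|w\|^2,
\end{equation}
where $\xi=(x,t,h,g,z,\lambda)\in\R^d$. It is minimized over a set
$\cY$ given by bounds on individual entries of $t$, $h$, and $z$. We
write $\cL^k$ for the function formed from the data at time $k$. As in
\cite[Section V]{LBSTM}, the set $\cY$ does not depend on $k$.

\subsection{A More General View}

The form \eqref{eq:AL} is not needed until Section~\ref{sec:local}.
Until then, $\cL^0,\cL^1,\ldots$ are arbitrary differentiable functions
on $\R^d$, and $\cY=\cY_1\times\dots\times\cY_d$ is a box, that is, a
product of non-empty closed intervals, possibly unbounded. The point to
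be tracked at time $k$ is $\xi^{*,k}$, and
$\cL^{*,k}:=\cL^k(\xi^{*,k})$.

\section{Tracking Bounds: An Inventory of Approaches}

\subsection{Reduction to the Time-Invariant Problem}

The only earlier proof of the bound that we know is that of
\cite{LBSTM}, which revises \cite{LMST}. It starts from the linear rate
for a fixed objective \cite[Theorem 6]{KNS}, whose proof identifies a
sum of $d$ univariate minima with a minimum in $d$ variables. That rate
is restated on a ball. Terms are then added and subtracted to pass from
one objective to the next, the triangle inequality is applied, and the
accumulated errors are summed as a geometric series.

\subsection{Direct Recursions}

Kim, Madden, and Dall'Anese \cite[Theorem 4.1]{KMD} derive and unroll a
recursion for the gap under the proximal PL inequality. Their method
uses a full, inexact gradient. Lin, Shames, and Ne\v{s}i\'c \cite{LSN}
bound the regret of on-line coordinate descent for convex objectives.

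Our argument is also direct. It needs no time-invariant theorem, it
replaces the identity between minima by one trial vector, and it leaves
no errors to sum, because the drift cancels within each step.

\section{The Randomized Coordinate-Descent Algorithm}

The algorithm of \cite{LBSTM} starts from a given $\xi^0\in\cY$. At
time $k$, define for each coordinate $i$ the model
\[
q_i(\alpha):=\alpha\nabla_i\cL^k(\xi^k)+\frac L2\alpha^2,
\]
where $L>0$, and the increment
\begin{equation}\label{eq:step}
\alpha_i:=\arg\min\{q_i(\alpha):\ \xi_i^k+\alpha\in\cY_i\}.
\end{equation}
An index $i^k$ is drawn uniformly from $\{1,\dots,d\}$, independently
of the past, and
\[
\xi^{k+1}:=\xi^k+\alpha_{i^k}\be_{i^k},
\]
where $\be_i$ is the $i$-th unit vector. Each iterate lies in $\cY$ and
takes finitely many values, so all expectations below are finite sums.

\section{Tracking Errors and Convergence Rates}

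We first restate the hypotheses of \cite{LBSTM}. There, the sets $B^k$
below are balls of radius $r$ around the tracked minimizers. Their
shape plays no role here.

\begin{assumption}[Local Lipschitz and proximal PL inequalities]
\label{as:local}
There are a constant $\sigma>0$ and sets $B^k$, with $B^k$ containing
all possible values of $\xi^k$ and $\xi^{k+1}$, such that for all $k$
\begin{equation}\label{eq:lip}
\cL^k(\xi+\alpha\be_i)\le\cL^k(\xi)+\alpha\nabla_i\cL^k(\xi)
+\frac L2\alpha^2
\end{equation}
whenever $\xi,\xi+\alpha\be_i\in B^k$, and
\begin{equation}\label{eq:PL}
\tfrac12\cD^k(\xi)\ge\sigma\,[\cL^k(\xi)-\cL^{*,k}]
\end{equation}
whenever $\xi\in B^k\cap\cY$, where
\begin{equation}\label{eq:D}
\cD^k(\xi):=-2L\min_{v:\,\xi+v\in\cY}
\Big[\langle\nabla\cL^k(\xi),v\rangle+\frac L2\|v\|^2\Big].
\end{equation}
\end{assumption}

The minimum in \eqref{eq:D} is attained, since $\cY$ is closed and the
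bracket is continuous and coercive.

\begin{assumption}[Bounded drift]\label{as:drift}
For all $k$ and all $\xi\in\cY$, we have
$|\cL^{k+1}(\xi)-\cL^k(\xi)|\le e$.
\end{assumption}

The proof in \cite{LBSTM} relies on two further facts. One is
$\sigma\le dL$, a hypothesis of its Theorem V.3. The other is
$|\cL^{*,k+1}-\cL^{*,k}|\le e$, used in its inequality (24). Case (a)
below asks for no more than these. Case (b) shows that neither has to
be assumed when the optima are taken over a fixed region, such as $\cY$
or its intersection with a ball.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:local} and~\ref{as:drift} hold, together with
either of the following:
\begin{itemize}
\item[(a)] $\sigma\le dL$, and $\cL^{*,k+1}\ge\cL^{*,k}-e$ for all $k$;
\item[(b)] each $\xi^{*,k}$ minimizes $\cL^k$ over one fixed set
$S\subseteq\cY$ that contains the iterates.
\end{itemize}
Then, for all $k$,
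\begin{multline}\label{eq:bound}
\E[\cL^k(\xi^k)-\cL^{*,k}]\\
\le\Big(1-\frac{\sigma}{dL}\Big)^k[\cL^0(\xi^0)-\cL^{*,0}]
+\frac{2e\,dL}{\sigma},
\end{multline}
and
\begin{equation}\label{eq:limit}
\limsup_{k\to\infty}\E[\cL^k(\xi^k)-\cL^{*,k}]\le\frac{2e\,dL}{\sigma}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\rho:=\sigma/(dL)$ and
\[
u^k(\xi):=\cL^k(\xi)-\cL^{*,k}-2e/\rho .
\]
Assume (a). Fix $i^0,\dots,i^{k-1}$, and let $v$ attain the minimum in
\eqref{eq:D} at $\xi^k$. As $\cY$ is a box, $v_i$ is admissible in
\eqref{eq:step}, so $q_i(\alpha_i)\le q_i(v_i)$. If $i^k=i$, the drift
bounds for $\cL^k$ and $\cL^{*,k}$, followed by \eqref{eq:lip}, thus
give
\begin{equation}\label{eq:key}
\begin{split}
u^{k+1}(\xi^{k+1})&\le u^k(\xi^{k+1})+2e\\
&\le u^k(\xi^k)+q_i(v_i)+2e.
\end{split}
\end{equation}
By the choice of $v$ and by \eqref{eq:PL},
\begin{equation}\label{eq:mean}
\frac1d\sum_{i=1}^d q_i(v_i)=-\frac{\cD^k(\xi^k)}{2dL}
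\le-\rho\,u^k(\xi^k)-2e .
\end{equation}
Average \eqref{eq:key} over $i$, and then over the earlier indices. The
terms $2e$ cancel, leaving
\[
\E[u^{k+1}(\xi^{k+1})]\le(1-\rho)\,\E[u^k(\xi^k)].
\]
Since $0\le1-\rho<1$ and $u^0(\xi^0)\le\cL^0(\xi^0)-\cL^{*,0}$, both
\eqref{eq:bound} and \eqref{eq:limit} follow.

Now assume (b). Then
$\cL^{*,k}\le\cL^k(\xi^{*,k+1})\le\cL^{*,k+1}+e$, so (a) holds unless
$\rho>1$. Neither \eqref{eq:mean} nor the second inequality in
\eqref{eq:key} used (a), and together they give
\begin{align*}
0&\le\frac1d\sum_{i=1}^d[\cL^k(\xi^k+\alpha_i\be_i)-\cL^{*,k}]\\
&\le(1-\rho)[\cL^k(\xi^k)-\cL^{*,k}].
\end{align*}
The last bracket is non-negative, so for $\rho>1$ it vanishes at every
$k\ge0$. Both claims then read $0\le2e/\rho$.
\end{proof}

Notice that $\cL^{k+1}$ is eliminated in \eqref{eq:key} before any
average is taken. The same proof therefore allows $\cL^{k+1}$ and
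$\xi^{*,k+1}$ to depend on $i^0,\dots,i^k$, provided that the
hypotheses hold along every sequence of indices.

\section{The Role of Local Minimizers}\label{sec:local}

In \cite[Theorem V.5]{LBSTM}, the objective is \eqref{eq:AL}, and
$\xi^{*,k}$ is required, through Assumption V.2 there, to be a local
minimizer in the whole vector $\xi$, multipliers included. That exact
statement can be proved without (a) or (b).

\begin{proposition}\label{prop:saddle}
For any data and any $\mu$, the function \eqref{eq:AL} has no local
minimizer, either on $\cY$ or on $\R^d$. Hence
\cite[Theorem V.5]{LBSTM}, as printed, holds vacuously.
\end{proposition}

\begin{proof}
Fix a node $i$. Neither $g_i$ nor $\lambda_i^g$ is constrained, so at a
local minimizer the Hessian in these two variables would be positive
semidefinite. But
$\partial\cL/\partial\lambda_i^g=g_i-\tr(\bar Y_ixx^T)$, so at every
point this Hessian has the form
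$\left[\begin{smallmatrix}*&1\\1&0\end{smallmatrix}\right]$, with
determinant $-1$.
\end{proof}

The remedy is to count $\lambda$ among the data and to descend in
$(x,t,h,g,z)$ only. Minimizers on $\cY$ then exist whenever $\mu>0$ and
$F$ is continuous and non-negative. Indeed, on a sublevel set of
\eqref{eq:AL} the residuals $w$ are bounded. The voltage limits bound
$h$, so $w^h$ bounds $x$, and the other residuals then bound $t$, $g$,
and $z$. Sublevel sets are therefore compact. Theorem~\ref{thm:main}
covers this version, with multipliers that are fixed or updated between
steps. The PL inequality, the drift bound, and the confinement of the
iterates remain assumptions, as they are in \cite{LBSTM}.

\begin{remark}
For general objectives, local minimality of the $\xi^{*,k}$ cannot
replace (a) and (b). Take $d=1$, $\cY=\R$, and $\cL^k=f$ for all $k$,
where $f$ is smooth and non-increasing, equal to $1$ on
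$(-\infty,-3/2]$ and to $0$ on $[-1,\infty)$. Let $e=0$,
$L=\max|f''|$, and $\sigma=L/2$. Track the local minimizers
$\xi^{*,0}=-2$ and $\xi^{*,k}=2$ for $k\ge1$, with balls $B^k$ of
radius $3$ around them. Then \eqref{eq:lip} holds by Taylor's theorem,
and \eqref{eq:PL} holds because $\cD^k\ge0$ and $f\le\cL^{*,k}$ on
$B^k$. Starting from $\xi^0=0$, the iterates stay at $0$, which lies in
every ball. Yet \eqref{eq:bound} at $k=1$ would read $0\le-1/2$.
\end{remark}

\section{Conclusions}

The tracking bound of \cite{LBSTM} is the average of \eqref{eq:key}
over the coordinates, iterated in time. This gives the original rate
and constant for general objectives on a box, with no auxiliary
convergence result. For the bound to say anything about ACOPF local
minimizers, the multipliers must be kept out of the minimization.
Verifying the PL inequality for the resulting objective on realistic
networks is a separate question, which we have not addressed.

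\begin{thebibliography}{10}

\bibitem{DS}
E.~Dall'Anese and A.~Simonetto, ``Optimal power flow pursuit,''
\emph{IEEE Trans. Smart Grid}, vol.~9, no.~2, 2018, arXiv:1601.07263.

\bibitem{LBSTM}
J.~Liu, A.~Bellon, A.~Simonetto, M.~Tak\'a\v{c}, and J.~Mare\v{c}ek,
``Optimal power flow pursuit in the alternating current model,''
arXiv:2211.02939, 2022.

\bibitem{Polyak}
B.~T. Polyak, ``Gradient methods for minimizing functionals,''
\emph{Zh. Vychisl. Mat. Mat. Fiz.}, vol.~3, pp. 643--653, 1963.

\bibitem{Loj}
S.~{\L}ojasiewicz, ``Une propri\'et\'e topologique des sous-ensembles
analytiques r\'eels,'' in \emph{Les \'equations aux d\'eriv\'ees
partielles}, 1963, pp. 87--89.

\bibitem{Nesterov}
Y.~Nesterov, ``Efficiency of coordinate descent methods on huge-scale
optimization problems,'' \emph{SIAM J. Optim.}, vol.~22, no.~2,
pp. 341--362, 2012.

\bibitem{RT}
P.~Richt\'arik and M.~Tak\'a\v{c}, ``Iteration complexity of randomized
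block-coordinate descent methods for minimizing a composite function,''
\emph{Math. Program.}, vol.~144, pp. 1--38, 2014.

\bibitem{KNS}
H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of gradient
and proximal-gradient methods under the Polyak-{\L}ojasiewicz
condition,'' in \emph{Proc. ECML PKDD}, 2016, pp. 795--811,
arXiv:1608.04636.

\bibitem{LMST}
J.~Liu, J.~Mare\v{c}ek, A.~Simonetto, and M.~Tak\'a\v{c}, ``A
coordinate-descent algorithm for tracking solutions in time-varying
optimal power flows,'' in \emph{Proc. Power Systems Computation
Conference}, 2018, arXiv:1710.07119.

\bibitem{KMD}
S.~Kim, L.~Madden, and E.~Dall'Anese, ``Online stochastic gradient
methods under sub-Weibull noise and the Polyak-{\L}ojasiewicz
condition,'' arXiv:2108.03285, 2021.

\bibitem{LSN}
Y.~Lin, I.~Shames, and D.~Ne\v{s}i\'c, ``Online convex optimization
using coordinate descent algorithms,'' \emph{Automatica}, 2024,
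arXiv:2201.10017.

\end{thebibliography}

\end{document}
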